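\documentclass[11pt]{article}
\usepackage[a4paper,margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathcal{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\modd}{\mu_{\mathrm{odd}}}
\newcommand{\Var}{\mathrm{Var}}

\title{Peskun ordering and Barker's algorithm under time sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Observing a Markov chain after independent waiting times with law $\mu$ turns its kernel $P$ into $P_\mu=\sum_k\mu(k)P^k$. We show that Peskun's comparison of asymptotic variances survives this operation, for all Peskun ordered pairs of reversible kernels, if and only if $\mu(1),\mu(2),\dots$ is the moment sequence of a positive measure on $(-1,1)$. For every other $\mu$, thinning included, there is a finite target and a function for which time-sampled Barker's algorithm is strictly more efficient than time-sampled Metropolis. By contrast, the factor two bound of {\L}atuszy\'nski and Roberts on the asymptotic variance of Barker's algorithm holds for every $\mu$. It is the critical case of a sharp comparison between two time-sampled reversible chains, one of which is positive.
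\end{abstract}

\section{Introduction}\label{sec:intro}

Consider a Markov chain $(X_n)_{n\ge0}$ on $\X$ whose kernel $P$ is reversible with respect to a probability measure $\pi$, and start it from $\pi$. For $f\in L^2(\pi)$ with stationary variance $\sigma_f^2$, the accuracy of the average $\hat I_n=\frac1n\sum_{i<n}f(X_i)$ is measured by
\begin{equation}\label{eq:asvar}
\sigma^2_{f,P}:=\lim_{n\to\infty}n\Var(\hat I_n)=\int_{[-1,1]}\frac{1+x}{1-x}\,E_{f,P}(dx)\in[0,\infty],
\end{equation}
where $E_{f,P}$ is the spectral measure of $f-\pi f$ \cite{KV,HR}. If the stationary chain is ergodic and \eqref{eq:asvar} is finite, then $\hat I_n$ obeys a CLT with this variance \cite{KV}.

For two $\pi$-reversible kernels write $P\succ R$ if $P(x,A\setminus\{x\})\ge R(x,A\setminus\{x\})$ for $\pi$-a.e.\ $x$ and all measurable $A$. Peskun's theorem \cite{Peskun,Tierney} says that then $\sigma^2_{f,P}\le\sigma^2_{f,R}$ for all $f$. Its original application concerns the Metropolis--Hastings kernel $M$ and Barker's kernel $B$ \cite{Barker} built on a common proposal density $q$. They accept a move from $x$ to $y$ with respective probabilities
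\begin{equation}\label{eq:accept}
\min\{1,r\}\quad\text{and}\quad\frac{r}{1+r},\qquad\text{where } r=\frac{\pi(y)q(y,x)}{\pi(x)q(x,y)},
\end{equation}
so that $M\succ B$. {\L}atuszy\'nski and Roberts added a bound in the opposite direction.

\begin{theorem}[{\cite[Theorem 4]{LR}}]\label{thm:LR}
If $M$ is ergodic, $f\in L^2(\pi)$ and $\sigma^2_{f,M}<\infty$, then
\begin{equation}\label{eq:LR}
\sigma^2_{f,M}\;\le\;\sigma^2_{f,B}\;\le\;2\sigma^2_{f,M}+\sigma^2_f .
\end{equation}
\end{theorem}

They derive this from their study of time-sampled kernels
\begin{equation}\label{eq:sampled}
P_\mu:=\sum_{k\ge0}\mu(k)P^k=G_\mu(P),
\end{equation}
where $\mu$ is a law on $\{0,1,2,\dots\}$ with generating function $G_\mu$. They also compare different laws $\mu$ applied to one kernel. Here we fix the law and change the kernel: \emph{which of the two inequalities in \eqref{eq:LR} remain true when both algorithms are time-sampled with the same $\mu$?} This is the relevant comparison whenever the output is thinned, or an update is repeated several times inside a Gibbs sampler.

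The two inequalities behave very differently. In Section~\ref{sec:sampled} we prove that the first holds for all $\pi$, $q$ and $f$ exactly when $(\mu(k+1))_{k\ge0}$ is a moment sequence, and that the same condition decides whether Peskun's theorem holds after time sampling in general. Among finitely supported laws it leaves only those on $\{0,1\}$. We then find how large the failure can be when the dominating kernel is positive. A comparison of Dirichlet forms with constant $c$ passes to all time-sampled chains with an explicit optimal constant $\kappa(c)$. We have $\kappa(1)\approx1.298$, and $\kappa(c)=c$ if and only if $c\ge2$. Barker's algorithm lies exactly at this threshold, and in Section~\ref{sec:Barker} we deduce that the second inequality in \eqref{eq:LR} holds for every $\mu$, $\pi$ and $q$. Section~\ref{sec:num} gives numerical illustrations.

Efficiency comparisons are known to be preserved by random mixtures of kernels \cite{NR,SR}, and by alternating two kernels when every intermediate state enters the average \cite{MDO}. It is also known that Peskun's theorem does not extend to finite sample variances \cite{Tierney}, so that powers of ordered kernels cannot always be ordered, and that the dominating kernel may be periodic \cite[Example 9]{RR}. Thinning of a single chain is studied in \cite{Geyer,Owen}. The moment condition itself is classical in another role: it characterises operator monotone power series \cite{Loewner,BS}, and its sufficiency below is the easy half of that theory. The new point is that Metropolis and Barker kernels for a random walk proposal, a very small family of ordered pairs of operators, already force it.

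\section{Time-sampled Markov chains}\label{sec:sampled}

Kernels being compared are always reversible with respect to the same $\pi$, and act as self-adjoint contractions on real $L^2(\pi)$. Inequalities between operators refer to their quadratic forms, and $P$ is called positive if $P\ge0$. We use repeatedly that inversion reverses the order of positive invertible operators. The Dirichlet form of $P$ is
\[
\E_P(g):=\langle g,(I-P)g\rangle=\frac12\iint\big(g(x)-g(y)\big)^2\pi(dx)P(x,dy).
\]
Thus $P\succ R$ implies $\E_R\le\E_P$, that is, $P\le R$. The following lemma is essentially known (see \cite{CPS,MG,Zanella,SR}), and we include the short proof.

\begin{lemma}\label{lem:dual}
Let $C>0$. Then $\E_R\le C\E_P$ if and only if
\begin{equation}\label{eq:dual}
\sigma^2_{f,P}\le C\sigma^2_{f,R}+(C-1)\sigma_f^2\qquad\text{for all } f\in L^2(\pi).
\end{equation}
\end{lemma}

\begin{proof}
For $\pi f=0$ put
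\[
V_P(f):=\frac{\sigma^2_{f,P}+\sigma^2_f}{2}=\int\frac{E_{f,P}(dx)}{1-x}=\sup_{g\in L^2(\pi)}\big\{2\langle f,g\rangle-\E_P(g)\big\}.
\]
The supremum is at most the integral by the Cauchy--Schwarz inequality, and equality follows on taking $g=((1+\delta)I-P)^{-1}f$ with $\delta\downarrow0$. Now \eqref{eq:dual} reads $V_P\le CV_R$, which follows from $\E_R\le C\E_P$ by rescaling $g$. Conversely, given $g$, let $f=(I-R)g$. Then $V_R(f)=\E_R(g)$, while the test function $Cg$ gives $V_P(f)\ge2C\E_R(g)-C^2\E_P(g)$. So $V_P(f)\le CV_R(f)$ yields $\E_R(g)\le C\E_P(g)$.
\end{proof}

By the \emph{random walk proposal} on $\{0,\dots,n\}$ we mean the one that proposes each neighbour of the current state with probability $1/4$, and the current state otherwise.

\begin{theorem}\label{thm:moment}
For a law $\mu$ on the nonnegative integers the following are equivalent.
\begin{itemize}
\item[(i)] There is a finite positive measure $\nu$ on $(-1,1)$, possibly zero, such that
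\begin{equation}\label{eq:moment}
\mu(k+1)=\int t^k\,\nu(dt),\qquad k=0,1,2,\dots
\end{equation}
\item[(ii)] For all reversible kernels $P\succ R$ and all $f\in L^2(\pi)$ we have $\sigma^2_{f,P_\mu}\le\sigma^2_{f,R_\mu}$.
\item[(iii)] For every $n\ge1$, every strictly positive $\pi$ on $\{0,\dots,n\}$ and every $f$, the Metropolis and Barker kernels with the random walk proposal satisfy $\sigma^2_{f,M_\mu}\le\sigma^2_{f,B_\mu}$.
\end{itemize}
\end{theorem}

\begin{remark}
The kernels in (iii) are irreducible and have holding probabilities at least $1/2$. They are therefore positive and uniformly ergodic, so the failure of the ordering is not an effect of periodicity.
\end{remark}

\begin{proof}
Assume (i). Since $\sum_k\int|t|^k\nu(dt)\le2\sum_m\mu(2m+1)\le2$, we may sum under the integral to get
\[
P_\mu=\mu(0)I+\int P(I-tP)^{-1}\,\nu(dt),
\]
and likewise for $R$. The integrand is $P$ if $t=0$, and $t^{-1}\{(I-tP)^{-1}-I\}$ otherwise. For either sign of $t$, the inequality $P\le R$ therefore gives $P(I-tP)^{-1}\le R(I-tR)^{-1}$. Hence $P_\mu\le R_\mu$, and (ii) follows from Lemma~\ref{lem:dual}. Statement (iii) is a special case of (ii).

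Now assume (iii). We choose a target so steep that both chains almost never move to the left, and the difference between them is concentrated on the first edge. Fix $n$ and a function $g$ on $\{0,\dots,n\}$, and write $\nabla_lg=g(l+1)-g(l)$. For $N>1$ let
\[
\pi(j)\propto N^{3^j},\qquad j=0,\dots,n.
\]
A reversible nearest neighbour kernel $K$ satisfies $\langle v,(I-K)w\rangle=\sum_l\pi(l)K(l,l+1)\nabla_lv\,\nabla_lw$. As $\pi$ is increasing, \eqref{eq:accept} gives
\[
\langle v,(B-M)w\rangle=\sum_{l=0}^{n-1}d_l\,\nabla_lv\,\nabla_lw,\qquad
d_l=\frac{\pi(l)^2}{4(\pi(l)+\pi(l+1))}\propto\frac1{N^{3^l}+N^{-3^l}} .
\]
In particular $d_l/d_0\le1$, and $d_l/d_0\to0$ as $N\to\infty$ for $l\ge1$. By (iii) and Lemma~\ref{lem:dual} we have $B_\mu\ge M_\mu$. The identity $B^k-M^k=\sum_{i+j=k-1}B^i(B-M)M^j$ then shows that
\begin{equation}\label{eq:telescope}
0\le\frac{\langle g,(B_\mu-M_\mu)g\rangle}{d_0}
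=\sum_{i,j\ge0}\mu(i+j+1)\sum_{l=0}^{n-1}\frac{d_l}{d_0}\,\nabla_l(B^ig)\,\nabla_l(M^jg).
\end{equation}
Both chains step to the right from any state other than $n$, and hold at $n$, with probability at least $1/8$. So they are at $n$ after $n$ steps with probability at least $8^{-n}$, whatever the starting point. It follows that
\[
|\nabla_l(B^ig)|,\ |\nabla_l(M^ig)|\le(1-8^{-n})^{\lfloor i/n\rfloor}(\max g-\min g)
\]
uniformly in $N$. Thus the series in \eqref{eq:telescope} converges absolutely, and we may let $N\to\infty$ term by term.

Both $M$ and $B$ converge to the matrix $T$ with $T(j,j+1)=1/4$ and $T(j,j)=3/4$ for $j<n$, and $T(n,n)=1$. Put $u_l=\nabla_lg$ for $l<n$ and $u_l=0$ for $l\ge n$. Then $\nabla_l(Tg)=\frac34u_l+\frac14u_{l+1}$ for $l<n$, and by induction
\begin{equation}\label{eq:sequences}
a_j:=\nabla_0(T^jg)=\sum_{l=0}^{j}\binom jl\Big(\frac34\Big)^{j-l}\Big(\frac14\Big)^lu_l .
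\end{equation}
The limit of \eqref{eq:telescope} is
\begin{equation}\label{eq:hankel}
H(a):=\sum_{i,j\ge0}\mu(i+j+1)\,a_ia_j\ge0 .
\end{equation}

As $n$ and $g$ vary, $u$ runs through all finitely supported sequences, and the sequences \eqref{eq:sequences} form a linear subspace of $\ell^1$. If $b\in\ell^\infty$ annihilates this subspace, then the function $\sum_jb_jz^j$, which is analytic in the unit disc, has all its Taylor coefficients at $z=3/4$ equal to zero. Hence $b=0$, and the subspace is dense by the Hahn--Banach theorem. The form $H$ has bounded coefficients, so it is continuous on $\ell^1$. Consequently \eqref{eq:hankel} holds for every $a\in\ell^1$.

Hamburger's theorem \cite[Theorem 3.8]{Schm} states that a real sequence $(s_k)_{k\ge0}$ with $\sum s_{i+j}a_ia_j\ge0$ for all finitely supported $a$ is the moment sequence of a positive measure on $\mathbb R$. This gives \eqref{eq:moment} with $\nu$ on $\mathbb R$. Finally $\nu(\{|t|\ge1\})\le\mu(2k+1)\to0$, so $\nu$ is carried by $(-1,1)$.
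\end{proof}

For the usual sampling laws the condition is easy to check.

\begin{corollary}\label{cor:laws}
The statements of Theorem~\ref{thm:moment} hold if $\mu$ is a mixture of $\delta_0$ and geometric laws on $\{1,2,\dots\}$, with $\delta_1$ counted as geometric. They fail if $\mu(\{0,1\})<1$ and $\mu(k)^{1/k}\to0$. In particular they fail for thinning by any $k\ge2$, for binomial laws with at least two trials and positive success probability, and for Poisson and shifted Poisson laws with positive parameter.
\end{corollary}

\begin{proof}
The law $\mu(k+1)=(1-t)t^k$ corresponds to $\nu=(1-t)\delta_t$, the law $\delta_0$ corresponds to $\nu=0$, and \eqref{eq:moment} is stable under mixing. If \eqref{eq:moment} holds and $\mu(\{0,1\})<1$, then $\nu(\{|t|\ge\eta\})>0$ for some $\eta>0$. The bound $\mu(2k+1)\ge\eta^{2k}\nu(\{|t|\ge\eta\})$ then rules out $\mu(k)^{1/k}\to0$.
\end{proof}

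We turn to the size of the failure. For $c>0$ define
\begin{equation}\label{eq:kappa}
\kappa(c):=\sup_{u>0}\Big(1+\frac cu\Big)\big(1-e^{-u}\big).
\end{equation}

\begin{theorem}\label{thm:kappa}
Let $P$ and $R$ be reversible, let $P$ be positive, and assume $\E_R\le c\,\E_P$. Then for every $\mu$ we have $\E_{R_\mu}\le\kappa(c)\E_{P_\mu}$, and hence
\begin{equation}\label{eq:kappabound}
\sigma^2_{f,P_\mu}\le\kappa(c)\,\sigma^2_{f,R_\mu}+(\kappa(c)-1)\,\sigma^2_f\qquad\text{for all } f\in L^2(\pi).
\end{equation}
Moreover $\kappa(c)=c$ for $c\ge2$, whereas $\kappa(c)>\max\{c,1\}$ for $0<c<2$.
\end{theorem}

\begin{remark}
For no $c$ can $\kappa(c)$ be replaced by a smaller constant valid for all $\mu$. This is shown in Example~\ref{ex:sharp}, using thinned chains on three states.
\end{remark}

\begin{proof}
The function in \eqref{eq:kappa} equals $c+(1-c/2)u+O(u^2)$ near zero and exceeds $1$ for large $u$. So $\kappa(c)>1$ and $\kappa(c)\ge c$, the latter strictly if $c<2$. The inequality $\tanh(u/2)\le u/2$ is equivalent to $1-e^{-u}\le2u/(2+u)$. Hence the function is at most $2(u+c)/(2+u)$, which does not exceed $c$ when $c\ge2$.

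Since $I-P_\mu=\sum_k\mu(k)(I-P^k)$, by Lemma~\ref{lem:dual} it remains to show that
\begin{equation}\label{eq:powers}
I-R^k\le\kappa(c)\,(I-P^k)\qquad\text{for all } k\ge0.
\end{equation}
This is clear for $k\le1$, so fix $k\ge2$. We pass through an operator monotone function, a device familiar from interpolation theory \cite{Donoghue,Peetre}. The one we need corresponds to geometric sampling with mean $k$:
\begin{equation}\label{eq:h}
h(\lambda):=\frac{k\lambda}{1+(k-1)\lambda}=\frac k{k-1}\Big(1-\frac1{1+(k-1)\lambda}\Big),\qquad\lambda\ge0.
\end{equation}
The second expression shows that $h$ preserves the order of positive operators. We claim that
\begin{align}
h(1-x)&\le1-x^k&&\text{for } 0\le x\le1,\label{eq:lower}\\
1-x^k&\le\kappa(c)\,h\big((1-x)/c\big)&&\text{for } \max\{-1,1-c\}\le x\le1.\label{eq:upper}
\end{align}
The spectrum of $P$ lies in the first range. That of $R$ lies in the second, because $I-R\le c(I-P)\le cI$. Therefore the claim gives
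\[
I-R^k\le\kappa(c)\,h\big((I-R)/c\big)\le\kappa(c)\,h(I-P)\le\kappa(c)\,(I-P^k),
\]
which is \eqref{eq:powers}.

To prove \eqref{eq:lower}, put $\lambda=1-x$. Then $1-h(\lambda)=x/(1+(k-1)\lambda)$, and this is at least $x^k$ because
\[
x^{k-1}(1+(k-1)\lambda)\le(1-\lambda)^{k-1}(1+\lambda)^{k-1}\le1 .
\]
Inequality \eqref{eq:upper} is trivial at $x=1$. For $x<1$ we have
\begin{equation}\label{eq:rk}
r_k(x):=\frac{1-x^k}{h((1-x)/c)}=\frac ck+\frac{k-1}k\,w(x),\qquad
w(x):=\frac c{k-1}\sum_{j=1}^{k-1}x^j+1-x^k .
\end{equation}
As $c\le\kappa(c)$, it suffices to show that $w(x)\le\kappa(c)$. If $x\le0$, the sum equals $x(1-x^{k-1})/(1-x)\le0$, and $1-x^k\le1-x\le c$. Thus $w(x)\le c$. If $0<x<1$, write $x=e^{-u/k}$ and let $U_{(1)}<\dots<U_{(k-1)}$ be the order statistics of $k-1$ independent uniform variables on $[0,1]$. Since $\mathbb EU_{(j)}=j/k$, Jensen's inequality gives
\[
\sum_{j=1}^{k-1}x^j\le\sum_{j=1}^{k-1}\mathbb Ee^{-uU_{(j)}}=(k-1)\frac{1-e^{-u}}u .
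\]
Hence $w(x)\le(1+c/u)(1-e^{-u})\le\kappa(c)$.
\end{proof}

Without positivity, the loss is governed by $\modd:=\mu(\{1,3,5,\dots\})$, the quantity that appears in the CLT condition of \cite[Theorem 2]{LR}.

\begin{corollary}\label{cor:odd}
Let $\mu(0)<1$, and let $C(\mu)\in(0,\infty]$ be the smallest constant $C$ such that $\sigma^2_{f,P_\mu}\le C\sigma^2_{f,R_\mu}+(C-1)\sigma^2_f$ for all reversible $P\succ R$ and all $f\in L^2(\pi)$. Then
\[
\frac{1-\mu(0)}{2\modd}\le C(\mu)\le\frac{2(1-\mu(0))}{\modd}.
\]
In particular $C(\mu)$ is finite if and only if $\modd>0$.
\end{corollary}

\begin{proof}
For the upper bound assume $\modd>0$. The kernel $P'=(I+P)/2$ is positive and $\E_R\le2\E_{P'}$. Hence $\E_{R_\mu}\le2\E_{P'_\mu}$ by Theorem~\ref{thm:kappa}. Next,
\[
1-G_\mu\Big(\frac{1+x}2\Big)\le\frac{1-\mu(0)}{\modd}\,\big(1-G_\mu(x)\big),\qquad -1\le x\le1.
\]
For $x\ge0$ this holds because $G_\mu$ increases on $[0,1]$ and $\modd\le1-\mu(0)$. For $x<0$ the left side is at most $1-\mu(0)$, while $1-G_\mu(x)\ge\modd$. Apply this inequality to the operator $P$ and use Lemma~\ref{lem:dual}.

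For the lower bound take two equally likely states. Let $R$ switch state with probability $1/2$, and $P$ with probability tending to $1$. Then $\E_{R_\mu}/\E_{P_\mu}$ tends to $(1-G_\mu(0))/(1-G_\mu(-1))=(1-\mu(0))/(2\modd)$.
\end{proof}

We now show that the constant in Theorem~\ref{thm:kappa} is optimal.

\begin{example}\label{ex:sharp}
Fix $c>0$, $k\ge2$ and $0<p<\min\{1,1/c\}$. On $\{0,1,2\}$ let $\pi\propto(1,\eps,1)$, where $\eps>0$ is small. Define nearest neighbour kernels by
\begin{align*}
P(1,0)&=(1-\eps)p,& P(1,2)&=(1-\eps)(1-p),\\
R(1,0)&=cP(1,0),& R(1,2)&=\eps cP(1,2),
\end{align*}
and by $K(j,1)=\eps K(1,j)$ for $j\in\{0,2\}$ and $K\in\{P,R\}$, with the remaining mass on the diagonal. Both are reversible, irreducible and aperiodic. Off the diagonal $R(x,y)\le cP(x,y)$, so $\E_R\le c\E_P$, and $P\succ R$ if $c\le1$. The eigenvalues of $I-P$ are nonnegative and sum to $1-\eps^2$, so $P$ is positive.

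Let $g=(0,1,z)$ with $z=1/(1+(k-1)p)$. For $K\in\{P,R\}$,
\[
\frac{2+\eps}{\eps}\,\E_{K^k}(g)=K^k(1,0)+K^k(1,2)(1-z)^2+\frac{K^k(0,2)}{\eps}\,z^2 .
\]
Splitting at the first departure from $0$,
\[
\frac{K^k(0,2)}\eps=K(1,0)\sum_{m=1}^{k-1}K(0,0)^{m-1}K^{k-m}(1,2).
\]
As $\eps\to0$ the states $0$ and $2$ become absorbing. For $j\ge1$ we get $P^j(1,0)\to p$, $P^j(1,2)\to1-p$, $R^j(1,0)\to1-(1-cp)^j$ and $R^j(1,2)\to0$. Therefore, with $h$ as in \eqref{eq:h},
\begin{align*}
\frac{2+\eps}{\eps}\,\E_{P^k}(g)&\to p+(1-p)\big\{(1-z)^2+(k-1)pz^2\big\}=h(p),\\
\frac{2+\eps}{\eps}\,\E_{R^k}(g)&\to1-(1-cp)^k .
\end{align*}
So $\E_{R^k}(g)/\E_{P^k}(g)\to r_k(1-cp)$. If we take $p=u/(ck)$ and let $k\to\infty$, this limit tends to $(1+c/u)(1-e^{-u})$. By Lemma~\ref{lem:dual}, no constant smaller than $\kappa(c)$ works in \eqref{eq:kappabound}.

The example also settles each fixed thinning factor. In the proof of \eqref{eq:upper} we saw that $r_k(x)\le c=r_k(1-)$ for the relevant $x\le0$. Hence for $\mu=\delta_k$ the optimal constant in Theorem~\ref{thm:kappa} is
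\begin{equation}\label{eq:kappak}
\kappa_k(c)=\sup\big\{r_k(x):\ \max\{0,1-c\}<x<1\big\}.
\end{equation}
\end{example}

\section{Barker's algorithm}\label{sec:Barker}

For some intractable targets, Barker's acceptance probability can be simulated by a Bernoulli factory although the Metropolis--Hastings one is not available \cite{GLR,VGLR}. Theorem~\ref{thm:LR} is the standard guarantee that little is lost by the substitution. We now extend that guarantee to all time-sampled versions of the two algorithms.

Let $\pi$ and $q(x,\cdot)$ be probability densities with respect to a $\sigma$-finite measure $dx$ on a general state space, and let $M$ and $B$ be defined by \eqref{eq:accept}.

\begin{theorem}\label{thm:Barker}
Let $\mu$ be any law on the nonnegative integers.
\begin{itemize}
\item[(i)] For all $\pi$, $q$ and $f\in L^2(\pi)$,
\begin{equation}\label{eq:main}
\sigma^2_{f,B_\mu}\le2\sigma^2_{f,M_\mu}+\sigma_f^2 .
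\end{equation}
If $\mu$ has finite positive mean, the factor $2$ cannot be lowered.
\item[(ii)] The inequality $\sigma^2_{f,M_\mu}\le\sigma^2_{f,B_\mu}$ holds for all $\pi$, $q$ and $f\in L^2(\pi)$ if and only if $\mu$ satisfies \eqref{eq:moment}.
\item[(iii)] If $M$ is positive, then $\sigma^2_{f,M_\mu}\le\kappa(1)\sigma^2_{f,B_\mu}+(\kappa(1)-1)\sigma^2_f$ for all $f\in L^2(\pi)$.
\end{itemize}
\end{theorem}

\begin{proof}
Write $a=\pi(x)q(x,y)$ and $b=\pi(y)q(y,x)$. With integrals taken over $\{a+b>0\}$,
\begin{align*}
\E_M(g)&=\frac12\iint\min\{a,b\}\big(g(x)-g(y)\big)^2dx\,dy,\\
\E_B(g)&=\frac12\iint\frac{ab}{a+b}\big(g(x)-g(y)\big)^2dx\,dy .
\end{align*}
As in \cite{LR}, comparing the integrands gives $\E_B\le\E_M\le2\E_B$. Furthermore $B$ is always positive, for the same reason as data augmentation and heat-bath kernels are \cite{LWK,DGU}. Indeed $\|g\|^2=\frac12\iint\{ag(x)^2+bg(y)^2\}\,dx\,dy$, and so
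\[
\langle g,Bg\rangle=\|g\|^2-\E_B(g)=\frac12\iint\frac{\big(ag(x)+bg(y)\big)^2}{a+b}\,dx\,dy\ge0 .
\]
Theorem~\ref{thm:kappa} thus applies with $P=B$, $R=M$ and $c=2$. Since $\kappa(2)=2$, it yields
\begin{equation}\label{eq:forms}
\E_{M_\mu}\le2\E_{B_\mu}
\end{equation}
and \eqref{eq:main}.

For sharpness take two equally likely states and propose a switch with probability $\delta$. The nontrivial eigenvalues of $M$ and $B$ are $1-2\delta$ and $1-\delta$. If $\mu$ has mean $m\in(0,\infty)$ and $f$ is not constant, then $\sigma^2_{f,M_\mu}\sim\sigma_f^2/(m\delta)$ and $\sigma^2_{f,B_\mu}\sim2\sigma_f^2/(m\delta)$ as $\delta\to0$. This completes (i).

Since $M\succ B$, part (ii) is contained in Theorem~\ref{thm:moment}. Part (iii) is Theorem~\ref{thm:kappa} with $P=M$, $R=B$ and $c=1$.
\end{proof}

For $\mu=\delta_k$, inequality \eqref{eq:forms} says that the stationary autocorrelations of any nonconstant $f\in L^2(\pi)$ satisfy $1-\rho^B_k\ge\frac12(1-\rho^M_k)$ at every lag $k$. Because \eqref{eq:forms} is additive and needs no irreducibility, it also applies to repeated updates inside a random scan Gibbs sampler.

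\begin{corollary}
Let $\pi$ be a density on $\X_1\times\dots\times\X_d$ with respect to a product measure. Let $M^{(i)}$ and $B^{(i)}$ be the Metropolis--Hastings and Barker updates of coordinate $i$, with a common proposal density. For any selection probabilities $w_i$ and any laws $\mu_i$ of the number of repetitions, the kernels $\bar M=\sum_iw_iM^{(i)}_{\mu_i}$ and $\bar B=\sum_iw_iB^{(i)}_{\mu_i}$ satisfy
\[
\sigma^2_{f,\bar B}\le2\sigma^2_{f,\bar M}+\sigma^2_f\qquad\text{for all } f\in L^2(\pi).
\]
\end{corollary}

\begin{proof}
Apply \eqref{eq:forms} to the conditional law of coordinate $i$, integrate over the other coordinates and sum with weights $w_i$. This gives $\E_{\bar M}\le2\E_{\bar B}$, and Lemma~\ref{lem:dual} concludes.
\end{proof}

\begin{remark}
At $c=2$ the two scalar inequalities behind \eqref{eq:main} are spectral forms of known facts about thinning a single chain. Inequality \eqref{eq:upper} corresponds to $\sigma^2_{f,M}\le k\sigma^2_{f,M^k}$ \cite{Geyer}. Inequality \eqref{eq:lower} corresponds to $k(\sigma^2_{f,B^k}-\sigma_f^2)\le\sigma^2_{f,B}-\sigma_f^2$, which holds for nonnegative decreasing autocorrelations and is used in \cite[proof of Theorem 1]{Owen}.
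\end{remark}

\begin{remark}
Part (ii) remains true for any acceptance rule $\beta(r)$ in place of Barker's, provided $\beta(r)=r\beta(1/r)$, $0\le\beta<1$, and $\beta(r)\to1$ as $r\to\infty$. This covers the generalised Barker rules of \cite{AVLR}, however close to Metropolis--Hastings they are. Such a rule is at most $\min\{1,r\}$, which gives sufficiency. For necessity, the weights in \eqref{eq:telescope} become $d_l=\pi(l)(1-\beta(s_l))/4$, where $s_l=\pi(l+1)/\pi(l)$. Take $s_0=N$, and choose $s_1,\dots,s_{n-1}\ge N$ successively so large that $d_l\le d_0/N$. For large $N$ the rest of the proof is unchanged.
\end{remark}

\begin{remark}
The constant $\kappa(1)$ is optimal among all Peskun ordered pairs with a positive dominating kernel. We do not claim that it is optimal for the particular pair in part (iii), and we have not determined the best constant there.
\end{remark}

\section{Numerical examples}\label{sec:num}

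The values below are rounded evaluations of exact formulae. No simulation is involved.

\subsection{Thinned Peskun ordered chains}

Table~1 lists the optimal constants \eqref{eq:kappak} for $c=1$. For instance $r_2(x)=1+x(1-x)/2$, so that $\kappa_2(1)=9/8$.

\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
thinning factor $k$ & 2 & 3 & 4 & $k\to\infty$\\
\hline
$\kappa_k(1)$ & 1.125 & 1.176 & 1.204 & 1.298\\
\hline
\end{tabular}

\smallskip
{\footnotesize Table 1. Supremum of $(\sigma^2_{f,P^k}+\sigma_f^2)/(\sigma^2_{f,R^k}+\sigma_f^2)$ over $f$ and reversible $P\succ R$ with $P$ positive.}
\end{center}

\subsection{Barker's algorithm overtaking Metropolis}

Let $\pi=(0.998,\,0.001,\,0.001)$ on $\{0,1,2\}$. Propose each neighbour with probability $1/3$ and the current state otherwise, and let $f$ be the indicator of state $1$. Both $M$ and $B$ are positive here. For a three-state kernel $K$ with nontrivial eigenvalues $x_1,x_2$ and autocorrelations $\rho_k$, formula \eqref{eq:asvar} gives
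\[
\frac{\sigma^2_{f,K^k}}{\sigma_f^2}=\frac{2(1+\rho_k-x_1^k-x_2^k)}{(1-x_1^k)(1-x_2^k)}-1 .
\]
For the geometric law on $\{1,2,\dots\}$ with mean $m$ it gives $\sigma^2_{f,K_\mu}=\sigma_f^2+(\sigma^2_{f,K}-\sigma_f^2)/m$.

\begin{center}
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
 & no sampling & \multicolumn{3}{c|}{thinning} & \multicolumn{2}{c|}{geometric}\\
 & & $k=2$ & $k=3$ & $k=4$ & $m=2$ & $m=3$\\
\hline
Metropolis & 4.982 & 2.781 & 2.093 & 1.760 & 2.991 & 2.327\\
\hline
Barker & 4.988 & 2.668 & 1.956 & 1.634 & 2.994 & 2.329\\
\hline
\end{tabular}

\smallskip
{\footnotesize Table 2. Asymptotic variance divided by $\sigma_f^2$ under different sampling laws.}
\end{center}

Metropolis is the better algorithm without time sampling and under geometric sampling, as Corollary~\ref{cor:laws} requires. Thinning reverses the order, and in Table~2 it leaves Barker's algorithm with an asymptotic variance that is about $4$ to $7$ per cent smaller.

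\end{document}
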